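\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{The exact worst case of the entropic penalty in optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic penalization makes a transport problem easier to solve, at the price of a bias.
We ask which instance of a given size and gap has the largest bias, and we find an exact answer, the same for every value of the penalization parameter: the assignment problem whose cost matrix has ones below the diagonal and zeros elsewhere.
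Among all real cost matrices and all marginals, it maximizes the error both in Kullback--Leibler divergence and in $\ell_1$ distance to the optimal face.
Our bounds contain no term for the entropic radius of the feasible set, although such a term is unavoidable for general linear programs.
They show that the parameter needed to solve every $n\times n$ assignment problem with integer costs to accuracy $\ep$ lies between $n\log(1+1/\ep)-o(n)$ and $n\log(e+1/\ep)$, which closes the logarithmic gap left by Weed.
We also prove that the same matrix has the most crowded spectrum of assignment costs, in the sense that the Eulerian numbers dominate every such spectrum on convex nonincreasing test functions.
\end{abstract}

\section{Introduction}
In 2013, \citeauthor{Cut13} made the entropic penalty a standard tool for computing optimal transport.
Given a cost matrix $C\in\RR^{m\times n}$ and marginals $a\in\RR^m$ and $b\in\RR^n$, the method replaces
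\begin{equation}\tag{LP}\label{eq:lp}
\min_{X\in\cP}\ \langle C,X\rangle\,,\qquad \cP:=\{X\geq 0: X\bone=a,\ X^\top\bone=b\}\,,
\end{equation}
by the strictly convex program
\begin{equation}\tag{Pen}\label{eq:pen}
\min_{X\in\cP}\ \langle C,X\rangle-\eta^{-1}H(X)\,,\qquad H(X):=\sum_{ij}X_{ij}\log\frac1{X_{ij}}\,.
\end{equation}
We write $F$ for the optimal face of~\eqref{eq:lp}, $X^\eta$ for the solution of~\eqref{eq:pen}, and $g(\eta)$ for the amount by which $\langle C,X^\eta\rangle$ exceeds the optimal cost.
The case $m=n$ and $a=b=\bone$ is the \emph{assignment problem}.

The program~\eqref{eq:pen} is solved by matrix scaling, for which the usual running time bounds grow with $\eta$~\citep{AltWeeRig17,AllLiOli17,CohMadTsi17}.
One therefore wants the smallest $\eta$ at which $X^\eta$ is close to $F$.
\citet{Wee18} bounded this value in terms of the size of the problem and the gap between its best and second-best vertices, and he gave an assignment problem on which $\eta$ must be linear in $n$.
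His results suggest an extremal question which, to our knowledge, has not been posed: \emph{among all instances of a given size and gap, which is the hardest for the entropic penalty?}

There is little reason to expect a clean answer.
The matrix $X^\eta$ has no closed form, and the worst instance might change with $\eta$.
Moreover, bias has two distinct sources: nearly optimal vertices may be far from the optimum, or they may be numerous.
We show nevertheless that the question is settled by a single $n\times n$ matrix,
\begin{equation}\label{eq:T}
T_{jk}:=\begin{cases}1&\text{if $k<j$,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Prior work}
\citet{ComSan94} proved that the penalized solution of a linear program converges exponentially fast as $\eta\to\infty$; for the assignment problem, see also \citet{KosYui94} and \citet{ShaGauGri11}.
\citet{Wee18} made the rate explicit.
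For an assignment problem in which the cheapest suboptimal permutation costs $\Delta$ more than the optimum, his bounds read
\begin{equation}\label{eq:weed}
g(\eta)\leq en\cdot\Delta e^{-\eta\Delta/n}\,,\qquad d_1(X^\eta,F)\leq en\cdot 2n e^{-\eta\Delta/n}\qquad\text{for }\eta\geq\frac{n(1+\log n)}{\Delta}\,,
\end{equation}
where $d_1$ is $\ell_1$ distance.
The factor $en$ comes from the \emph{entropic radius} $\max_{X,X'\in\cP}H(X)-H(X')$, and he showed that a factor of this kind is necessary on the simplex.
For integer costs, \eqref{eq:weed} gives $g(\eta)\leq\ep$ at $\eta=n\log(en/\ep)$, whereas his lower bound is $n\log(1/\ep-1)$.

\citet{MulCayMon24} improved the exponent on many instances by using the least slope of the objective along an edge that leaves the optimum.
Their estimate retains the entropic radius, and it begins at a threshold that depends on the smallest positive coordinate of the solution; for the matrix $T$ this threshold is $2n^2\log n$.
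The related problem of bounding approximate dual solutions of entropy maximization programs is studied by \citet{AllLiOli17}, \citet{StrVis19}, and \citet{Wan26}.
None of these works identifies an extremal instance for~\eqref{eq:pen}.

The closest extremal results come from graph theory.
\citet{HuaMaSha13} showed that an Eulerian digraph with $n$ vertices and $kn$ arcs cannot be made acyclic by deleting fewer than $1+\dots+k$ arcs, and that circulant digraphs attain this bound.
Their proof uses the fact that the arcs joining a vertex to later vertices of a linear order have distinct lengths.
Our Lemma~\ref{lem:potential} is a substitute for that fact when there is no linear order, and the count in its proof is the one behind the condition of \citet{Lan53} on tournament scores.
Related bounds with weights on vertices appear in recent work on fractional cycle packings~\citep{BanWanWan26,BT26}.

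\subsection{Our contribution}
Let $R_1$ be the total mass, and let $\delta$ be the gap of Definition~\ref{def:gap}.
It equals $\Delta$ for the assignment problem, and for integer costs it is at least $1$ whatever the marginals.
Set $t:=\eta\delta/n$ and $Z_n(t):=\sum_{k=0}^{n-1}e^{-kt}$.
We prove (Section~\ref{sec:upper}) that every transport problem satisfies, for all $\eta>0$,
\begin{equation*}
\mathrm{KL}(X^\infty\|X^\eta)\leq R_1\log Z_n(t)\,,\qquad d_1(X^\eta,F)\leq 2R_1\Big(1-\frac1{Z_n(t)}\Big)\,,
\end{equation*}
where $X^\infty$ is the optimal plan of largest entropy.
Both bounds are equalities for $T$ at every $n$ and $\eta$, and up to trivial changes no other assignment problem attains the first (Section~\ref{sec:lower}).
For the objective error, we show that the worst value of $ng(\eta)/(R_1\delta)$ lies between $1/(e^t-1)$ and $1/(e^t-e)$ when $t>1$ and is asymptotic to $t^{-1}\log(1/t)$ as $t\to0$.

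We then turn (Section~\ref{sec:spectrum}) to the multiset of costs of all $n!$ assignments, and prove that $T$ is extremal there as well.
For example, if the optimum is unique, then at most $(k+1)^n$ permutations come within $k\Delta$ of it, for every integer $k\geq0$.

One special case explains why $T$ appears.
If an assignment problem has integer costs and a unique optimum, then subtracting an integral optimal dual solution and reordering gives a cost matrix that dominates $T$ entrywise.
No such comparison holds in general.
For instance, the matrix with zero diagonal and all other entries $1/2$ has gap $1$, yet its most expensive assignment costs $n/2$, while that of $T$ costs $n-1$.
Our proofs replace the reordering by an average of shortest-path potentials, and they handle ties and general marginals by coupling $X^\eta$ to the nearest optimal plan.

\subsection{Assumptions}
The vectors $a$ and $b$ have positive entries and equal sums, and $F\neq\cP$.
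The optimum need not be unique.
By transposing, one may take $n$ to be the smaller of the two dimensions.
We use the standard fact~\citep{Sin67,Cut13} that $X^\eta$ is the unique element of $\cP$ of the form
\begin{equation}\label{eq:gibbs}
X^\eta_{ij}=\exp(\alpha_i+\beta_j-\eta C_{ij})\,.
\end{equation}
A \emph{cycle} is a simple directed cycle of length at least two.
A directed multigraph is \emph{balanced} if each vertex has equal in- and out-degree; its arcs can then be partitioned into cycles and loops.

\subsection{Quantities of interest}
\begin{definition}
The \emph{mass} of the problem is $R_1:=\sum_i a_i$.
The \emph{excess} of $X\in\cP$ is $\cE(X):=\langle C,X\rangle-\min_{X'\in\cP}\langle C,X'\rangle$, so that $g(\eta)=\cE(X^\eta)$.
\end{definition}

\begin{definition}\label{def:gap}
An \emph{exchange} is an integer matrix $W$ such that $X^*+\ep W\in\cP$ for some $X^*\in F$ and $\ep>0$.
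The \emph{gap} $\delta$ is the infimum of the positive values of $\langle C,W\rangle$ over all exchanges.
\end{definition}

\begin{definition}
Let $X^\infty$ be the maximizer of $H$ on $F$. The \emph{divergence} is
\begin{equation*}
D(\eta):=\mathrm{KL}(X^\infty\|X^\eta)=\sum_{ij}X^\infty_{ij}\log\frac{X^\infty_{ij}}{X^\eta_{ij}}\,.
\end{equation*}
\end{definition}

\begin{lemma}\label{lem:gap}
We have $0<\delta<\infty$. If $C$ has integer entries, then $\delta\geq1$. For the assignment problem, $\delta=\Delta$.
\end{lemma}

For other marginals, $\delta$ can be far larger than the gap between vertices.
If $a=b=(\ep,1-\ep)$ with $\ep\leq1/2$ and $C_{ij}=|i-j|$, then the vertex gap is $2\ep$ but $\delta=2$.
The proofs of all lemmas are collected in Section~\ref{sec:lemmas}.

\section{Upper bound}\label{sec:upper}
Recall that $t=\eta\delta/n$ and $Z_n(t)=\sum_{k=0}^{n-1}e^{-kt}$.

\begin{theorem}[Exact rate]\label{thm:main}
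For every transport problem and every $\eta>0$,
\begin{equation*}
D(\eta)\leq R_1\log Z_n(t)\qquad\text{and}\qquad d_1(X^\eta,F)\leq 2R_1\Big(1-\frac1{Z_n(t)}\Big)\,.
\end{equation*}
\end{theorem}

Since $Z_n(t)\leq1/(1-e^{-t})$, we get $d_1(X^\eta,F)\leq2R_1e^{-t}$.
For the assignment problem, this is the second bound in~\eqref{eq:weed} with neither the factor $en$ nor the restriction on $\eta$.

\begin{theorem}[Objective error]\label{thm:objective}
For every transport problem,
\begin{equation*}
g(\eta)\leq\frac{R_1\delta}{n}\cdot\frac1{e^t-e}\quad\text{if $t>1$,}\qquad\text{and}\qquad
g(\eta)\leq\frac{R_1\delta}{n}\cdot\frac{\log(1+1/\lambda)}{t-\lambda}\quad\text{if $0<\lambda<t$.}
\end{equation*}
\end{theorem}

The only property of $\delta$ we use is that no exchange has cost in $(0,\delta)$.
Both theorems therefore remain true if $\delta$ is replaced throughout by a smaller positive number.

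The proof rests on three lemmas.
The first is the classical weak majorization inequality~\citep[see][]{MarOlkArn11}.

\begin{lemma}\label{lem:major}
Let $x_1,\dots,x_p$ and $y_1\leq\dots\leq y_p$ be nonnegative, and suppose that $\sum_{i\in S}x_i\geq y_1+\dots+y_{|S|}$ for every $S\subseteq[p]$.
If $\phi$ is convex, nonincreasing, and Lipschitz on $[0,\infty)$, then $\sum_i\phi(x_i)\leq\sum_i\phi(y_i)$.
When $\phi$ is strictly convex, equality forces $x$ to be a rearrangement of $y$.
\end{lemma}

Call a loopless digraph on $[n]$ with real arc weights $w_{jk}$ \emph{separated} if each of its cycles has weight at least $1$.
The second lemma says that, after a change of potential, the arcs leaving any vertex of such a digraph are collectively at least as heavy as $\frac1n,\frac2n,\frac3n,\dots$.

\begin{lemma}\label{lem:potential}
Let $(\Gamma,w)$ be separated.
There exists $u\in\RR^n$ such that the numbers $r_{jk}:=nw_{jk}+u_k-u_j$ satisfy
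\begin{equation}\label{eq:scores}
\sum_{k\in S}r_{jk}\geq1+2+\dots+|S|
\end{equation}
for every vertex $j$ and every set $S$ of out-neighbors of $j$.
Consequently, for every $j$ and every $\lambda>0$,
\begin{equation}\label{eq:kraft}
1+\sum_{k:(j,k)\in\Gamma}e^{-\lambda r_{jk}}\leq Z_n(\lambda)\,.
\end{equation}
If, for some $\lambda>0$, equality holds in~\eqref{eq:kraft} for all $j$, then $\Gamma$ is complete and its vertices can be relabeled so that $w_{jk}=T_{jk}+\gamma_k-\gamma_j$ for some $\gamma\in\RR^n$.
\end{lemma}

The third lemma extracts a separated digraph from an arbitrary feasible plan.

\begin{lemma}\label{lem:coupling}
Suppose that $R_1=1$. Let $X\in\cP$, and let $Y$ be a point of $F$ nearest to $X$ in $\ell_1$.
There are random indices $(I,J,K)\in[m]\times[n]\times[n]$, with joint law $Q$, such that:
\begin{enumerate}
\item[(a)] $(I,J)$ has law $Y$, $(I,K)$ has law $X$, and $d_1(X,F)=2\,\PP(J\neq K)$;
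\item[(b)] if $j\neq k$ and $Q_{ijk}>0$, then $Q_{ijj}=X_{ij}$;
\item[(c)] the digraph $\Gamma:=\{(j,k):j\neq k,\ \PP(J=j,K=k)>0\}$ is separated under the weights
\begin{equation*}
w_{jk}:=\delta^{-1}\,\EE[\,C_{IK}-C_{IJ}\mid J=j,\,K=k\,]\,.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:objective}]
Multiplying $a$ and $b$ by a constant multiplies $X^\eta$, $X^\infty$, $D$, $d_1$, and $g$ by that constant and does not change $\delta$.
So assume $R_1=1$.
Apply Lemma~\ref{lem:coupling} to $X:=X^\eta$, and let $P$ be the law of $(J,K)$.
Apply Lemma~\ref{lem:potential} to $(\Gamma,w)$, and set $r_{jj}:=0$.
Both $J$ and $K$ have law $b$, so $\EE u_K=\EE u_J$ and
\begin{equation*}
\mu:=\EE\,r_{JK}=\frac n\delta\,\EE[C_{IK}-C_{IJ}]=\frac n\delta\,g(\eta)\,.
\end{equation*}
For any $X^*\in F$, the matrix $X^*-X$ has zero row and column sums, so~\eqref{eq:gibbs} gives
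\begin{equation}\label{eq:identity}
t\mu=\eta g(\eta)=\sum_{ij}(X^*_{ij}-X_{ij})\log X_{ij}\,.
\end{equation}
We use this identity twice.

First take $X^*=X^\infty$. Then~\eqref{eq:identity} says that
\begin{equation}\label{eq:D}
D(\eta)+t\mu=H(X)-H(X^\infty)\,.
\end{equation}
By the chain rule, and because conditioning does not increase entropy,
\begin{equation}\label{eq:chain}
H(X)=H(I,K)\leq H(I,J,K)=H(Y)+H(K\mid I,J)\leq H(X^\infty)+H(K\mid J)\,.
\end{equation}
For any $\lambda>0$, Jensen's inequality and~\eqref{eq:kraft} give
\begin{equation}\label{eq:conditional}
H(K\mid J)-\lambda\mu=\EE\log\frac{b_Je^{-\lambda r_{JK}}}{P_{JK}}\leq\log\sum_jb_j\sum_{k:P_{jk}>0}e^{-\lambda r_{jk}}\leq\log Z_n(\lambda)\,.
\end{equation}
Together, the last three displays show that
\begin{equation*}
D(\eta)+(t-\lambda)\mu\leq\log Z_n(\lambda)\,.
\end{equation*}
The choice $\lambda=t$ is the first bound of Theorem~\ref{thm:main}.
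Since $D(\eta)\geq0$ and $Z_n(\lambda)\leq1+1/(e^\lambda-1)\leq1+1/\lambda$, the choice $\lambda<t$ gives the second bound of Theorem~\ref{thm:objective}.

Next take $X^*=Y$. Then~\eqref{eq:identity} says that $t\mu=\EE\log(X_{IJ}/X_{IK})$.
If $j\neq k$ and $Q_{ijk}>0$, then $Q_{ijj}=X_{ij}>0$ and $Q_{ijk}\leq X_{ik}$.
Applying Jensen's inequality to the sum over $i$, we obtain
\begin{equation*}
t\mu\leq\sum_{(j,k)\in\Gamma}\ \sum_{i:Q_{ijk}>0}Q_{ijk}\log\frac{Q_{ijj}}{Q_{ijk}}\leq\sum_{(j,k)\in\Gamma}P_{jk}\log\frac{P_{jj}}{P_{jk}}\,.
\end{equation*}
Define $V_\lambda:=P_{JJ}e^{-\lambda r_{JK}}/P_{JK}$, which equals $1$ when $J=K$. We have shown that
\begin{equation}\label{eq:V}
(t-\lambda)\mu\leq\EE\log V_\lambda\,.
\end{equation}
With $\lambda=t$, Jensen's inequality and~\eqref{eq:kraft} yield
\begin{equation*}
1\leq\EE V_t=\sum_jP_{jj}\sum_{k:P_{jk}>0}e^{-tr_{jk}}\leq Z_n(t)\,\PP(J=K)\,.
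\end{equation*}
By Lemma~\ref{lem:coupling}(a), this is the second bound of Theorem~\ref{thm:main}.
Finally, if $t>1$, put $\lambda=t-1$ in~\eqref{eq:V} and use $\log v\leq v/e$ on the event $J\neq K$:
\begin{equation*}
\mu\leq\frac1e\sum_{(j,k)\in\Gamma}P_{jj}e^{-(t-1)r_{jk}}\leq\frac{Z_n(t-1)-1}{e}\leq\frac1{e^t-e}\,.
\end{equation*}
This is the first bound of Theorem~\ref{thm:objective}.
\end{proof}

By~\eqref{eq:D}, the optimal value of~\eqref{eq:pen} is that of~\eqref{eq:lp} minus $\eta^{-1}(H(X^\infty)+D(\eta))$.
Theorem~\ref{thm:main} thus also bounds the remainder in the first-order expansion of the entropic transport cost.

For integer costs we obtain a guarantee that does not involve the number of rows, the size of the costs, or the shape of the marginals.

\begin{corollary}\label{cor:integer}
If $C$ has integer entries and $\eta\geq n\log\big(e+\frac{R_1}{n\ep}\big)$, then $g(\eta)\leq\ep$.
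\end{corollary}
\begin{proof}
By Lemma~\ref{lem:gap}, we may apply Theorem~\ref{thm:objective} with $1$ in place of $\delta$.
\end{proof}

Since $\log(e+1)<1.32$, the optimal value of any assignment problem with integer costs equals $\lfloor\langle C,X^\eta\rangle\rfloor$ at $\eta=1.32\,n$.

\section{Lower bound}\label{sec:lower}
All the examples in this section are assignment problems, so $R_1=n$ and $\delta=\Delta$.
We begin by solving~\eqref{eq:pen} for the triangular matrix.

\begin{proposition}\label{prop:triangular}
Let $n\geq2$ and $C=\Delta T$, with $T$ as in~\eqref{eq:T}.
Then the gap is $\Delta$, both bounds of Theorem~\ref{thm:main} are equalities for every $\eta>0$, and
\begin{equation*}
g(\eta)=\Delta\Big(\frac1{e^t-1}-\frac n{e^{nt}-1}\Big)\,.
\end{equation*}
\end{proposition}
\begin{proof}
The identity costs $0$, every other permutation costs at least $\Delta$, and a transposition costs exactly $\Delta$.
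The number $\kappa_{jk}:=nT_{jk}+k-j$ is the residue of $k-j$ modulo $n$, so each row and column of $\kappa$ is a rearrangement of $0,\dots,n-1$.
The matrix $e^{-t\kappa_{jk}}/Z_n(t)$ is therefore doubly stochastic.
It has the form~\eqref{eq:gibbs}, so it is $X^\eta$.
Its diagonal entries are $1/Z_n(t)$, which gives both equalities.
Finally, $g(\eta)=\frac\Delta n\langle\kappa,X^\eta\rangle=-\Delta Z_n'(t)/Z_n(t)$, and $Z_n(t)=(1-e^{-nt})/(1-e^{-t})$.
\end{proof}

The worst case is also rigid.

\begin{proposition}\label{prop:unique}
If an assignment problem satisfies $D(\eta)=n\log Z_n(t)$ for a single $\eta>0$, then $C$ is obtained from $\Delta T$ by permuting rows and columns and adding constants to rows and columns.
\end{proposition}
\begin{proof}
Rescale to mass one, and use the notation of the proof of Theorem~\ref{thm:main}.
Equality must hold throughout~\eqref{eq:chain}, and throughout~\eqref{eq:conditional} with $\lambda=t$.
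In particular~\eqref{eq:kraft} is tight for every $j$, so Lemma~\ref{lem:potential} shows that $\Gamma$ is complete and that $w_{jk}=T_{jk}+\gamma_k-\gamma_j$ after relabeling the columns.
By Lemma~\ref{lem:coupling}(b) the diagonal of $P$ is positive too, so every entry of $P$ is positive.

Equality in~\eqref{eq:chain} means that $J$ is a function of $(I,K)$, and that $I$ and $K$ are independent given $J$.
By the second property, $Y_{ij}>0$ implies $Q_{ijk}>0$ for all $k$.
By the first, each row of $Y$ then has only one positive entry.
Hence $nY$ is a permutation matrix, and after permuting the rows we have $I=J$.
Thus $\Delta w_{jk}=C_{jk}-C_{jj}$, and $C_{jk}=\Delta T_{jk}+(C_{jj}-\Delta\gamma_j)+\Delta\gamma_k$.
\end{proof}

When $t$ is small, $T$ is not the worst case for the objective error.
Proposition~\ref{prop:triangular} gives $g(\eta)\leq\Delta/t$, and a block version of $T$ does worse by a logarithmic factor.

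\begin{proposition}\label{prop:blocks}
Let $n=hL$ with integers $h\geq1$ and $L\geq2$.
There is a matrix $C\in\{0,1\}^{n\times n}$ with gap $1$ such that, for all $\eta>0$,
\begin{equation*}
g(\eta)\geq h\cdot\frac{he^{-th}}{1+he^{-th}}\,.
\end{equation*}
\end{proposition}
\begin{proof}
Put $\ell(j):=\lceil j/h\rceil$.
Let $C_{jk}=0$ if $j=k$ or $\ell(j)<\ell(k)$, and let $C_{jk}=1$ otherwise.
The identity costs $0$ and the transposition of $1$ and $n$ costs $1$, so the gap is $1$.
Set $\kappa_{jk}:=LC_{jk}+\ell(k)-\ell(j)$.
Each row and column of $\kappa$ consists of one zero (on the diagonal), $h$ copies of each of $1,\dots,L-1$, and $h-1$ copies of $L$.
As before, $X^\eta_{jk}$ is proportional to $e^{-\eta\kappa_{jk}/L}=e^{-th\kappa_{jk}}$, so $X^\eta_{jj}\leq1/(1+he^{-th})$.
Now use $g(\eta)=L^{-1}\langle\kappa,X^\eta\rangle\geq L^{-1}\sum_j(1-X^\eta_{jj})$.
\end{proof}

These examples show that both parts of Theorem~\ref{thm:objective} have the right leading constant.
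Let $G(t)$ be the supremum of $ng(nt/\delta)/(R_1\delta)$ over transport problems of all sizes.
Let $\eta_n(\ep)$ be the infimum of those $\eta_0$ such that $g(\eta)\leq\ep$ for all $\eta\geq\eta_0$ and all $n\times n$ assignment problems with integer costs.

\begin{corollary}\label{cor:profile}
We have
\begin{equation*}
\frac1{e^t-1}\leq G(t)\leq\frac1{e^t-e}\quad\text{for $t>1$,}\qquad G(t)=(1+o(1))\frac{\log(1/t)}t\quad\text{as $t\to0$.}
\end{equation*}
Moreover, for each fixed $\ep>0$,
\begin{equation*}
n\log(1+1/\ep)-o(n)\leq\eta_n(\ep)\leq n\log(e+1/\ep)\,.
\end{equation*}
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:integer} and Theorem~\ref{thm:objective}, with $\lambda=t/\log(1/t)$ for small $t$.
For $C=T$ and fixed $t$, Proposition~\ref{prop:triangular} gives $g(nt)\to1/(e^t-1)$ as $n\to\infty$.
This proves the first lower bound, and also the last, since the limit exceeds $\ep$ when $t<\log(1+1/\ep)$.
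For $t\to0$, apply Proposition~\ref{prop:blocks} with $h=\lfloor t^{-1}\log(1/t)\rfloor$, and note that $he^{-th}\geq ht\to\infty$.
\end{proof}

\section{The energy spectrum of the assignment problem}\label{sec:spectrum}
\citet{Wee18} suggested that sharper estimates should come from a better understanding of the set of nearly optimal solutions, the \emph{energy spectrum}.
The entropic radius $n\log n$ of the Birkhoff polytope allows for a spectrum in which almost all of the $n!$ permutations are second best.
Theorem~\ref{thm:main} hints that this cannot happen.
Here we find the most crowded spectrum that does occur.

Define the \emph{energy} $E(\pi)$ of a permutation $\pi\in S_n$ to be the excess of its permutation matrix divided by $\Delta$, and let $N_0$ be the number of optimal permutations.
For $C=T$, the energy of $\pi$ is the number of $j$ with $\pi(j)<j$, so the number of permutations of energy $k$ is the Eulerian number $A(n,k)$.
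We recall~\citep[see][]{Pet15} that $A(n,k)$ vanishes unless $0\leq k\leq n-1$, that $A(n,0)=1$, and that
\begin{align}
A(p+1,k)&=(k+1)A(p,k)+(p+1-k)A(p,k-1)\,,\label{eq:recurrence}\\
(k+1)^n&=\sum_{l=0}^kA(n,l)\binom{n+k-l}{n}\,.\label{eq:worpitzky}
\end{align}

\begin{theorem}\label{thm:eulerian}
For every $n\times n$ assignment problem and every convex nonincreasing $\phi:[0,\infty)\to[0,\infty)$,
\begin{equation*}
\sum_{\pi\in S_n}\phi(E(\pi))\leq N_0\sum_{k=0}^{n-1}A(n,k)\,\phi(k)\,,
\end{equation*}
with equality when $C=T$.
\end{theorem}

Convexity is needed.
The $3\times3$ matrix with zero diagonal and all other entries $1/2$ has six permutations of energy at most $3/2$, whereas $T$ has five.

\begin{proof}
We use only that each energy is either $0$ or at least $1$, so we allow $\Delta$ to be any positive lower bound on the gap.

\emph{Reduction to a unique optimum.}
We branch as in the ranking algorithm of \citet{Mur68}.
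Call a \emph{class} the set of all permutations that use only entries from a given set $B\subseteq[n]^2$.
If a class contains two optimal permutations, choose an entry $(i,j)$ used by one and not the other, and split the class according to whether $\pi(i)=j$.
Both parts are classes, and both contain an optimal permutation.
Starting from $S_n$, we end with a partition into $N_0$ classes, each containing exactly one optimal permutation.
Given one of these classes, add $\Delta$ to the entries of $C$ outside its set $B$.
The new problem has a unique optimum and gap at least $\Delta$, and the energies within the class are unchanged.
Since $\phi\geq0$, it suffices to treat the case $N_0=1$.

\emph{Reduction to shortest paths.}
Permute the columns so that the identity is optimal.
The complete digraph with weights $w_{jk}:=(C_{jk}-C_{jj})/\Delta$ is separated, because the weight of a cycle is the energy of the corresponding cyclic permutation.
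Every closed walk with at least one arc thus has weight at least $1$.
Let $d(j,k)$ be the least weight of a walk from $j$ to $k$, so that $d(j,j)=0$.
Then $d\leq w$, the triangle inequality holds for $d$, and every cycle has $d$-weight at least $1$.
For $p\leq n$ and $\sigma\in S_p$, put $E_d(\sigma):=\sum_{j\leq p}d(j,\sigma(j))\geq0$.
On $S_n$ we have $E_d\leq E$.

Let $\Phi$ be the set of convex nonincreasing functions on $[0,\infty)$ that are affine on each interval $[k,k+1]$ with $k$ an integer.
The linear interpolant of $\phi$ at the integers belongs to $\Phi$ and is at least $\phi$.
It is therefore enough to prove that, for $1\leq p\leq n$,
\begin{equation}\label{eq:induction}
\sum_{\sigma\in S_p}\phi(E_d(\sigma))\leq\sum_{k=0}^{p-1}A(p,k)\,\phi(k)\qquad\text{for all }\phi\in\Phi\,.
\end{equation}

\emph{Induction.}
For $p=1$, both sides of~\eqref{eq:induction} are $\phi(0)$.
Assume~\eqref{eq:induction} for some $p<n$, and let $\phi\in\Phi$.
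In proving the claim for $p+1$ we may suppose that $\phi$ is constant on $[p,\infty)$, since $\phi(\min\{x,p\})$ belongs to $\Phi$, is at least $\phi(x)$, and agrees with $\phi$ at $0,\dots,p$.

Write $v=p+1$.
Each element of $S_{p+1}$ arises from a unique $\sigma\in S_p$, either by making $v$ a fixed point or by inserting $v$ between $j$ and $\sigma(j)$ for one $j\in[p]$.
Fix $\sigma$ and let $x:=E_d(\sigma)$.
The first operation leaves $E_d$ unchanged, and the second increases it by
\begin{equation*}
z_j:=d(j,v)+d(v,\sigma(j))-d(j,\sigma(j))\geq0\,.
\end{equation*}
Given $S\subseteq[p]$, reroute all the arcs $(j,\sigma(j))$ with $j\in S$ through $v$ at once.
The result is a balanced multigraph of $d$-weight $x+\sum_{j\in S}z_j$ in which $v$ has out-degree $|S|$ and no loop.
Any decomposition of it contains at least $|S|$ cycles, so its weight is at least $|S|$.
Hence
\begin{equation*}
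\sum_{j\in S}z_j\geq(|S|-x)_+=\sum_{s=1}^{|S|}y_s(x)\,,\qquad\text{where }y_s(x):=\min\{1,(s-x)_+\}\,.
\end{equation*}
By Lemma~\ref{lem:major}, the $p+1$ permutations arising from $\sigma$ contribute at most
\begin{equation*}
\psi(x):=\phi(x)+\sum_{s=1}^p\phi(x+y_s(x))\,.
\end{equation*}

We claim that $\psi\in\Phi$.
Let $c_k\leq0$ be the slope of $\phi$ on $[k,k+1]$.
On this interval, $x+y_s(x)$ equals $x$ if $s\leq k$, equals $k+1$ if $s=k+1$, and equals $x+1$ if $s\geq k+2$.
So $\psi$ is affine there.
For $k\leq p-1$ its slope is $(k+1)c_k+(p-k-1)c_{k+1}$, which lies between $pc_k$ and $pc_{k+1}$, and for $k\geq p$ its slope is zero.
The slopes of $\psi$ are therefore nonpositive and nondecreasing, as claimed.

For integers $0\leq k\leq p-1$ we have $\psi(k)=(k+1)\phi(k)+(p-k)\phi(k+1)$.
Applying~\eqref{eq:induction} to $\psi$ and then using~\eqref{eq:recurrence}, we conclude that
\begin{equation*}
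\sum_{\pi\in S_{p+1}}\phi(E_d(\pi))\leq\sum_{\sigma\in S_p}\psi(E_d(\sigma))\leq\sum_{k=0}^{p-1}A(p,k)\,\psi(k)=\sum_{k=0}^pA(p+1,k)\,\phi(k)\,.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:counts}
In every $n\times n$ assignment problem:
\begin{enumerate}
\item[(a)] at most $(2^n-n-1)N_0$ permutations have excess exactly $\Delta$;
\item[(b)] for each integer $k\geq0$, at most $(k+1)^nN_0$ permutations have excess at most $k\Delta$;
\item[(c)] a permutation drawn with probability proportional to $\exp(-\eta\sum_jC_{j\pi(j)})$ is suboptimal with probability at most $2^ne^{-\eta\Delta}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\phi(x)=(2-x)_+$ and subtract $2N_0$ from both sides; by~\eqref{eq:worpitzky}, $A(n,1)=2^n-n-1$.
For (b), take $\phi(x)=(k+1-x)_+$ and use~\eqref{eq:worpitzky} with $k+1-l\leq\binom{n+k-l}n$.
For (c), we may assume that $q:=2^ne^{-\eta\Delta}<1$.
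Take $\phi(x)=e^{-\eta\Delta x}$.
Since $A(n,k)\leq(k+1)^n\leq2^{nk}$, we get $\sum_\pi\phi(E(\pi))\leq N_0/(1-q)$, so the optimal permutations have total probability at least $1-q$.
\end{proof}

The matrix $T$ attains (a), and hence also shows that the base $2$ in (c) cannot be lowered.
Thus the Gibbs distribution on permutations, like the entropic penalty, needs $\eta$ of order $n/\Delta$ in the worst case, and never $(n\log n)/\Delta$.

\section{Conclusions}
On a transport polytope, the worst-case bias of the entropic penalty depends only on the mass, the smaller dimension, and the gap.
The entropic radius drops out because a gap limits the number of cheap ways to leave the optimum: if there were too many, some of them would combine into a cycle whose cost is positive but smaller than the gap.

We have found the exact worst case for the divergence, the distance to the optimal face, and the energy spectrum.
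For the objective error we have found it only asymptotically, at both ends of the range of $t$.
We conjecture that $G(t)=1/(e^t-1)$ for all sufficiently large $t$; by Corollary~\ref{cor:profile} this fails for small $t$.
It would also be interesting to know whether Lemma~\ref{lem:potential} has an analogue for totally unimodular programs with distinct columns, with the rank in the role of $n$.

\section{Proofs of Lemmas}\label{sec:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\bar C\geq0$ be the matrix of reduced costs for an optimal dual solution of~\eqref{eq:lp}.
It vanishes on the support of every optimal plan.
An exchange $W$ has zero row and column sums and is negative only on the support of an optimal plan, so
\begin{equation*}
\langle C,W\rangle=\sum_{ij:W_{ij}>0}\bar C_{ij}W_{ij}\,.
\end{equation*}
Hence $\delta$ is at least the smallest positive entry of $\bar C$.
The feasible directions at an optimal plan form a rational cone, which is generated by exchanges.
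Since $F\neq\cP$, one of these has positive cost, so $\delta<\infty$.
If $C$ is integral, then so is $\langle C,W\rangle$, and $\delta\geq1$.

Now consider the assignment problem, and permute the columns so that the identity is optimal.
Any permutation matrix minus the identity is an exchange, so $\delta\leq\Delta$.
Conversely, let $W$ be an exchange of positive cost.
If $i\neq j$ and $W_{ij}<0$, then by the Birkhoff--von Neumann theorem some optimal permutation maps $i$ to $j$.
Following that permutation gives a path from $j$ to $i$ along which $\bar C$ vanishes.
Form a multigraph on $[n]$ by taking, for each $i\neq j$, either $|W_{ij}|$ copies of this path if $W_{ij}<0$, or $W_{ij}$ copies of the arc $(i,j)$ if $W_{ij}>0$.
At a vertex $v$, the out-degree minus the in-degree is $\sum_jW_{vj}-\sum_iW_{iv}=0$.
The multigraph therefore splits into cycles, whose total $\bar C$-weight is $\langle C,W\rangle$.
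The $\bar C$-weight of a cycle is the excess of the corresponding cyclic permutation, so it is $0$ or at least $\Delta$.
Thus $\langle C,W\rangle\geq\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:major}]
Order $x$ increasingly, and let $-\theta_i$ be the right derivative of $\phi$ at $x_i$.
Then $\theta_1\geq\dots\geq\theta_p\geq\theta_{p+1}:=0$, and convexity gives
\begin{equation*}
\sum_i\big(\phi(y_i)-\phi(x_i)\big)\geq\sum_i\theta_i(x_i-y_i)=\sum_s(\theta_s-\theta_{s+1})\sum_{i\leq s}(x_i-y_i)\geq0\,.
\end{equation*}
For strictly convex $\phi$, the first inequality is strict unless $x=y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Add all missing arcs to $\Gamma$, with weights so large that the digraph remains separated.
Let $d(j,k)$ be the least weight of a walk from $j$ to $k$ in this complete digraph.
Since every closed walk with at least one arc has weight at least $1$, these numbers are finite, $d(j,j)=0$, and $d(j,k)+d(k,j)\geq1$ for $j\neq k$.
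Define
\begin{equation*}
u_j:=\sum_{v=1}^nd(j,v)\,.
\end{equation*}
Fix $j$. For $k\neq j$ and $v\in[n]$, put $s(k,v):=w_{jk}+d(k,v)-d(j,v)\geq0$, so that $r_{jk}=\sum_vs(k,v)$.
We have $s(k,j)=w_{jk}+d(k,j)\geq1$.
If $j$, $k$, and $v$ are distinct, we also have
\begin{equation*}
s(k,v)+s(v,k)=\big(w_{jk}-d(j,k)\big)+\big(w_{jv}-d(j,v)\big)+d(k,v)+d(v,k)\geq1\,.
\end{equation*}
Therefore, for $S\subseteq[n]\setminus\{j\}$,
\begin{equation}\label{eq:count}
\sum_{k\in S}r_{jk}\geq\sum_{k\in S}s(k,j)+\sum_{\substack{k,v\in S\\k<v}}\big(s(k,v)+s(v,k)\big)\geq|S|+\binom{|S|}2\,.
\end{equation}
This is~\eqref{eq:scores}, and~\eqref{eq:kraft} follows from Lemma~\ref{lem:major} with $y_i=i$ and $\phi(x)=e^{-\lambda x}$.

Suppose that~\eqref{eq:kraft} is an equality for all $j$.
Then every vertex has $n-1$ out-neighbors in $\Gamma$, and $(r_{jk})_{k\neq j}$ is a rearrangement of $1,\dots,n-1$ by Lemma~\ref{lem:major}.
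So~\eqref{eq:count} is tight for $S=[n]\setminus\{j\}$, and the discarded terms $s(k,k)=w_{jk}-d(j,k)$ vanish.
Thus $w=d$ on all arcs.
Now take $j=1$, and relabel the other vertices so that $r_{1k}=k-1$.
Then~\eqref{eq:count} is tight for each set $S=\{2,\dots,p\}$.
This forces $s(k,1)=1$, and it forces $s(k,v)=0$ and $s(v,k)=1$ whenever $2\leq k<v$.
In other words $s(k,v)=T_{kv}$, that is, $w_{kv}=T_{kv}+d(1,v)-d(1,k)$ for all $k\geq2$ and $v\neq k$.
The same formula holds for $k=1$ because $w_{1v}=d(1,v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We couple corresponding rows of $X$ and $Y$ maximally.
Let $\rho_i:=\sum_j(Y_{ij}-X_{ij})_+=\sum_k(X_{ik}-Y_{ik})_+$, and set
\begin{equation*}
Q_{ijj}:=\min\{X_{ij},Y_{ij}\}\,,\qquad Q_{ijk}:=\frac{(Y_{ij}-X_{ij})_+(X_{ik}-Y_{ik})_+}{\rho_i}\quad(j\neq k)\,,
\end{equation*}
where $0/0:=0$.
Then $\sum_kQ_{ijk}=Y_{ij}$, $\sum_jQ_{ijk}=X_{ik}$, and $\PP(J\neq K)=\sum_i\rho_i=\frac12\|X-Y\|_1$, which proves (a).
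If $j\neq k$ and $Q_{ijk}>0$, then
\begin{equation}\label{eq:signs}
X_{ij}<Y_{ij}\qquad\text{and}\qquad X_{ik}>Y_{ik}\,,
\end{equation}
and (b) follows.

For (c), let $j_1,\dots,j_L,j_{L+1}=j_1$ be a cycle of $\Gamma$.
For each $s$, let $i_s$ minimize $C_{ij_{s+1}}-C_{ij_s}$ over the rows $i$ with $Q_{ij_sj_{s+1}}>0$.
Writing $U_{ij}$ for the matrix with a single $1$ in position $(i,j)$, define
\begin{equation*}
W:=\sum_{s=1}^L\big(U_{i_sj_{s+1}}-U_{i_sj_s}\big)\,.
\end{equation*}
This integer matrix has zero row and column sums, and $\langle C,W\rangle\leq\delta\sum_sw_{j_sj_{s+1}}$.
By~\eqref{eq:signs}, its positive terms lie where $X>Y$ and its negative terms lie where $X<Y$.
So no terms cancel, and for small $\ep>0$ the matrix $Y+\ep W$ lies entrywise between $Y$ and $X$ and differs from $Y$.
It belongs to $\cP$ and is strictly closer to $X$ than $Y$ is, so it is not optimal.
Hence $W$ is an exchange of positive cost, which gives $\langle C,W\rangle\geq\delta$ and $\sum_sw_{j_sj_{s+1}}\geq1$.
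\end{proof}

\end{document}
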